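# ON THE OPENNESS OF INTEGRATION ON THE SELECTIONS OF A COMPACT CONVEX VALUED MULTIFUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $M$ be an integrably bounded measurable multifunction with compact convex values in a separable Banach space, over an atomless $\sigma$-finite measure. We prove that integration is an open mapping from the $L_1$-selections of $M$ onto the Aumann integral if and only if this integral is stable, that is, its midpoint map is open. The criterion holds fibre by fibre and allows upper semicontinuous dependence on a parameter. When the integral is stable, each of its points is the integral of a selection of extreme points, which can be chosen to depend continuously on the point. In finite dimension we give a sharp sufficient condition for stability in terms of the values of $M$. At stable points, Giner's inclusion between Clarke tangent cones extends to compact convex valued integral functionals on $L_p$; at other points it can fail.

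**0. Introduction.** E. Giner [10] estimated the Clarke subdifferential of a non-Lipschitz integral functional $I_f$ on $L_p$ by combining two facts. First, selections of the Clarke tangent cones of a multifunction are tangent to its set of selections. Second, under a growth condition, the mapping

$$A(x,u)=\Big(x,\int_\Omega u\,d\mu\Big)$$

is open on the selections of $\operatorname{epi}f$ at $(x,f(x))$, so that it carries tangent vectors to tangent vectors. The first fact is now known in separable Banach spaces [7]. The second, even in its recent form [8, Lemma 2.2], concerns a scalar $u$ whose integral is the end point of a half-line. For vector valued $u$, conditions of this kind are imposed as hypotheses, under the names of inner semicontinuity and inner semicompactness; see [13].

Even without the variable $x$, the openness of integration has been understood in separate special cases.

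- At an extreme point of a finite dimensional integral, it is C. Olech's lemma [15].
- For an atomless measure and two-point values $\{0,g(\omega)\}\subset\mathbb R^d$, it is D. Samet's theorem that vector measures are open maps [18]. He also constructed a continuous right inverse [19]. See [9] for right inverses of Aumann integrals.
- For a constant multifunction, its counterpart is the theorem of J. Vesterstrøm and R. C. O'Brien [21, 14]: the barycentre map of a compact convex set is open exactly when the midpoint map is open. Such sets are called *stable* [16].
- Finite Minkowski sums were treated under hypotheses on the summands [1, 2].

We know of no earlier necessary and sufficient condition for a general non-constant multifunction. We give one here. Let $\mu$ be atomless, and let $M$ be measurable and integrably bounded, with compact convex values in a separable Banach space. Then

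$$u\longmapsto\int u\,d\mu\ \text{ is open from } L_1(M)\text{ onto }\int M\,d\mu
\quad\Longleftrightarrow\quad \int M\,d\mu\ \text{ is stable.}$$

Thus openness depends only on the range, and not on the multifunction that produces it. Theorem 3.1 proves this over each point of the range, with a parameter. The main step is a cancellation argument for epi-limits of affine functions, given in Section 2.

Section 4 shows that, in the same setting, a stable integral has a continuous right inverse whose values are selections of extreme points. This is an exact and continuous form of Lyapunov's theorem, with no restriction on the dimension. Section 5 returns to Clarke tangent cones. It also identifies, in finite dimension, the largest class of values that contains the segments and always produces an open mapping.

All our values are compact, so these results complement the epigraphical theorem of [10] and do not contain it.

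**1. Preliminaries.** Throughout, $(\Omega,\mathcal S,\mu)$ is a complete $\sigma$-finite measure space and $(Y,|\cdot|)$ is a separable real Banach space. We write $ck(Y)$ for the nonempty compact convex subsets of $Y$, and

$$\operatorname{ex}(K',K)=\max_{y\in K'}d(y,K).$$

A measurable multifunction $M:\Omega\to ck(Y)$ is called *integrable* if $\omega\mapsto\max_{y\in M(\omega)}|y|$ is integrable. Its set of measurable selections $L_1(M)$ carries the norm $\|\cdot\|_1$ of $L_1(\Omega,Y)$. We put

$$\int_BM=\Big\{\int_Bu\,d\mu:u\in L_1(M)\Big\},\qquad I_\varphi(u)=\int_\Omega\varphi(\omega,u(\omega))\,d\mu,$$

and omit $B$ when $B=\Omega$.

We use three standard facts [4, 5, 11]. First, $\int_BM\in ck(Y)$. Second, if $\varphi$ is measurable in $\omega$, continuous in $y$ and integrably bounded on $M$, then

$$\min_{u\in L_1(M)}I_\varphi(u)=\int_\Omega\min_{y\in M(\omega)}\varphi(\omega,y)\,d\mu. \tag{1.1}$$

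Third, if $M'$ is also integrable, a measurable choice of nearest points gives

$$d(v,L_1(M))\le\int_\Omega\operatorname{ex}(M',M)\,d\mu\qquad(v\in L_1(M')). \tag{1.2}$$

The same number bounds $\operatorname{ex}(\int_BM',\int_BM)$. By a *Lipschitz integrand* we mean a function $\varphi$ on $\Omega\times Y$ that is measurable in $\omega$, Lipschitz in $y$ uniformly in $\omega$, and such that $\varphi(\cdot,0)$ is integrable.

Let $T$ be a metric space and $(R_t)_{t\in T}$ a family in $ck(Y)$. Its graph is $\{(t,z):z\in R_t\}$.

DEFINITION. The family is *stable at* a point $(t_0,z)$ of its graph if the following holds. Whenever $(t_n,z_n)\to(t_0,z)$ in the graph and

$$z=\lambda a+(1-\lambda)b,\qquad a,b\in R_{t_0},\quad 0<\lambda<1,$$

there are $a_n,b_n\in R_{t_n}$ with $a_n\to a$, $b_n\to b$ and $z_n=\lambda a_n+(1-\lambda)b_n$.

Every family is stable at $(t_0,z)$ when $z$ is an extreme point of $R_{t_0}$. This corresponds to the end point considered in [10].

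LEMMA 1.1. *It suffices to verify the definition for $\lambda$ in a dense subset of $(0,1)$.*

PROOF. Take $\lambda'>\lambda$ in that subset and put $a'=b+(\lambda/\lambda')(a-b)$, so that $z=\lambda'a'+(1-\lambda')b$. Write $z_n=\lambda'a_n'+(1-\lambda')b_n'$ with $a'_n,b'_n\in R_{t_n}$, $a_n'\to a'$ and $b_n'\to b$. The points

$$a_n=a_n',\qquad b_n=\frac{(\lambda'-\lambda)a_n'+(1-\lambda')b_n'}{1-\lambda}$$

decompose $z_n$ with weight $\lambda$. Their limits tend to $a,b$ as $\lambda'\downarrow\lambda$. Hence the distance from $(a,b)$ to the set of such decompositions of $z_n$ tends to $0$. ∎

If the midpoint map of a set $R$ is open, induction shows that the mean of $2^k$ points is an open map. This gives the definition for dyadic $\lambda$. Therefore a constant family $R$ is stable at every point exactly when $R$ is stable in the usual sense.

We also need the familiar approximate form of Lyapunov's theorem.

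LEMMA 1.2. *Let $\mu$ be atomless, $Z$ a separable Banach space, $Q\subset L_1(\Omega,Z)$ compact, and $\delta>0$. There is a measurable $\tau:\Omega\to[0,1)$ with null level sets such that, for every $g\in Q$ and every interval $J\subset[0,1)$,*

$$\Big|\int_{\{\tau\in J\}}g\,d\mu-|J|\int_\Omega g\,d\mu\Big|\le\delta.$$

PROOF. Choose a finite $\delta/2$-net for $Q$ consisting of integrable simple functions. Partition $\Omega$ into countably many sets of finite measure on which all these functions are constant. Choose $\tau$ uniformly distributed on each set of positive measure. The left side vanishes on the net and is $2$-Lipschitz in $g$. ∎

**2. Splitting questions.** Stability allows us to perturb a decomposition in $R=\lambda R+(1-\lambda)R$. We show that it allows us to perturb a decomposition in any representation of $R$ as a Minkowski sum. It will be essential that the summands may vary.

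We use the compactness theorem for epi-convergence [6, Chapter 8]. Every sequence of functions $g_n:Y\to[0,\infty]$ has a subsequence with a lower semicontinuous epi-limit $G$. Along that subsequence, $G(y)\le\liminf g_n(y_n)$ whenever $y_n\to y$, and each $y$ has a *recovery sequence* $y_n\to y$ with $g_n(y_n)\to G(y)$. If the $g_n$ are convex, so is $G$.

PROPOSITION 2.1. *Let $K_i,K_{i,n}\in ck(Y)$ satisfy $\operatorname{ex}(K_{i,n},K_i)\to0$ for $1\le i\le m$. Put $R_n=\sum_iK_{i,n}$ and $R_\infty=R=\sum_iK_i$. Suppose that this family, indexed by $\mathbb N\cup\{\infty\}$, is stable at $(\infty,z)$.*

*If $z=\sum_ia_i$ with $a_i\in K_i$, and $z_n\in R_n$ tends to $z$, then there are $a_{i,n}\in K_{i,n}$ with $a_{i,n}\to a_i$ and $\sum_ia_{i,n}=z_n$.*

PROOF. Write $P_n=\prod_iK_{i,n}$ and $P=\prod_iK_i$. For $b\in Y^m$ put $\sigma b=\sum_ib_i$ and $\|b\|=\sum_i|b_i|$. Every sequence $b_n\in P_n$ has a subsequence converging to a point of $P$. The function

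$$\phi_n(w)=\min\{\|b-a\|:b\in P_n,\ \sigma b=w\},$$

equal to $+\infty$ outside $R_n$, is convex and lower semicontinuous. We must prove $\phi_n(z_n)\to0$. Suppose that $\phi_n(z_n)>\varepsilon>0$ along a subsequence.

*Step 1: passage to epi-limits.* The function $\phi_n$ has a continuous affine minorant taking the value $\varepsilon$ at $z_n$. Thus there is $\ell_n\in Y^*$ such that

$$\|b-a\|+\ell_n(\sigma b-z_n)\ge\varepsilon\qquad(b\in P_n).$$

Set $g_{i,n}=\ell_n-\min_{K_{i,n}}\ell_n$ on $K_{i,n}$, and $g_{i,n}=+\infty$ elsewhere. Set $g_n=\ell_n-\min_{R_n}\ell_n$ on $R_n$. These functions are nonnegative, and for $b\in P_n$,

$$g_n(\sigma b)=\sum_ig_{i,n}(b_i),\qquad
\|b-a\|+\sum_ig_{i,n}(b_i)\ge\varepsilon+g_n(z_n). \tag{2.1}$$

Taking each $b_i$ to be a zero of $g_{i,n}$ shows that $g_n(z_n)$ is bounded. After extraction, $g_n(z_n)\to r<\infty$ and each $g_{i,n}$ epi-converges to a convex lower semicontinuous function $G_i\ge0$. Recovery sequences in (2.1) give

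$$\sum_iG_i(a_i)\ge\varepsilon+r. \tag{2.2}$$

Define a convex function on $R$ by

$$G(w)=\min\Big\{\sum_iG_i(b_i):b\in P,\ \sigma b=w\Big\}.$$

By decomposing $w_n$ in $P_n$ and extracting a convergent subsequence, we obtain

$$w_n\in R_n,\quad w_n\to w\quad\Longrightarrow\quad G(w)\le\liminf g_n(w_n). \tag{2.3}$$

In particular $G(z)\le r$. Fix $c\in P$ with $\sigma c=z$ and $\sum_iG_i(c_i)=G(z)$.

*Step 2: $G$ is affine on the face generated by $z$.* Adding recovery sequences for the $c_i$ gives $w_n\in R_n$ with $w_n\to z$ and $g_n(w_n)\to G(z)$. Let $z=\lambda y+(1-\lambda)y'$ with $y,y'\in R$ and $0<\lambda<1$. Apply stability to $(w_n)$. Since $g_n$ is affine on $R_n$, (2.3) and the convexity of $G$ give

$$\lambda G(y)+(1-\lambda)G(y')=G(z). \tag{2.4}$$

Let

$$F=\{w\in R:z-\kappa(w-z)\in R\text{ for some }\kappa>0\}.$$

This is the face generated by $z$. It need not be closed. A convex combination of points of $R$ with positive weights belongs to $F$ exactly when all these points belong to $F$.

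By (2.4), $G$ is finite on $F$. On a segment of $F$ one may use a single $\kappa$, and then

$$\kappa G(w)=(1+\kappa)G(z)-G(z-\kappa(w-z)).$$

The right side is concave in $w$. Hence $G$ is affine on $F$.

*Step 3: cancellation.* Put $F_i=\{y\in K_i:z+y-c_i\in F\}$. For $b\in P$ the points $z+b_i-c_i$ belong to $R$, and

$$\frac1m\sum_i(z+b_i-c_i)=\frac1m\sigma b+\Big(1-\frac1m\Big)z. \tag{2.5}$$

Consequently $\sigma b\in F$ if and only if $b\in\prod_iF_i$. For $y\in F_i$ define

$$H_i(y)=G(z+y-c_i)-G(z)+G_i(c_i).$$

The definition of $G$ gives $H_i\le G_i$ on $F_i$. Applying the affine function $G$ to (2.5) gives

$$\sum_iH_i(b_i)=G(\sigma b)\qquad\Big(b\in\prod_iF_i\Big). \tag{2.6}$$

Therefore, for every $\ell\in Y^*$,

$$\sum_i\inf_{F_i}(H_i-\ell)=\inf_F(G-\ell)=\sum_i\inf_{F_i}(G_i-\ell).$$

All terms are finite: the sets are bounded, the functions are bounded below, and $c_i\in F_i$ has $G_i(c_i)<\infty$. Each term on the left is at most the corresponding term on the right. They are therefore equal term by term.

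It follows that every continuous affine minorant of $G_i$ is at most $H_i$ on $F_i$. Since $G_i$ is the supremum of these minorants, $G_i\le H_i$ on $F_i$. Finally $\sigma a=z\in F$, so (2.6) yields

$$\sum_iG_i(a_i)\le G(z)\le r.$$

This contradicts (2.2). ∎

**3. Openness of the integral.** Let $(M_t)_{t\in T}$ be integrable multifunctions with values in $ck(Y)$. Fix $t_0\in T$ and assume upper semicontinuity in the mean:

$$\int_\Omega\operatorname{ex}(M_t,M_{t_0})\,d\mu\longrightarrow0\qquad(t\to t_0). \tag{U}$$

Put

$$S_t=L_1(M_t),\qquad R_t=\int M_t,\qquad S_t(z)=\Big\{u\in S_t:\int u\,d\mu=z\Big\}.$$

We drop the index $t_0$. As in [10], the mapping $A(t,u)=(t,\int u\,d\mu)$ is *open at* $(t_0,u)$ if $d(u,S_{t_n}(z_n))\to0$ whenever $(t_n,z_n)\to A(t_0,u)$ in the graph of $(R_t)$. Our principal result is the following.

THEOREM 3.1. *Assume (U), let $z\in R$, and consider these assertions.*

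(a) *The family $(R_t)$ is stable at $(t_0,z)$.*

(b) *If $(t_n,z_n)\to(t_0,z)$ in the graph, and $u_n\in S$ satisfy $\int u_n\,d\mu\to z$, then $d(u_n,S_{t_n}(z_n))\to0$.*

(c) *For every real valued Lipschitz integrand $f$, the value function $V_f(t,w)=\inf\{I_f(u):u\in S_t(w)\}$, defined on the graph, is continuous at $(t_0,z)$.*

(d) *$A$ is open at $(t_0,u)$ for every $u\in S(z)$.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $\mu$ is atomless, the four assertions are equivalent.*

The proof of (d) $\Rightarrow$ (a) needs two lemmas, because the exact Lyapunov theorem is not available in $Y$.

A *shuffle* of a finite family $(u_i)_{i\in I}$ is a family $\tilde u_i(\omega)=u_{\pi_\omega(i)}(\omega)$, where the permutation $\pi_\omega$ of $I$ depends measurably on $\omega$. A shuffle preserves membership of $S_t$ and the sum $\sum_iu_i$. The same shuffle applied to two families preserves $\sum_i\|u_i-u_i'\|_1$. Call a finite family in $S$ *balanced* if, for every $\varepsilon>0$, it has a shuffle whose members are all at distance less than $\varepsilon$ from $S(z)$.

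LEMMA 3.2. *Assume* (d). *Let $(u_i)_{i\in I}$ be balanced and let $(t_n,z_n)\to(t_0,z)$ in the graph. There are $u_{i,n}\in S_{t_n}$ with $u_{i,n}\to u_i$ such that $z_n$ is the arithmetic mean of the integrals of the $u_{i,n}$.*

PROOF. Choose a shuffle and $w_i\in S(z)$ with $\|\tilde u_i-w_i\|_1<\varepsilon$. By (d) there are $w_{i,n}\in S_{t_n}(z_n)$ tending to $w_i$. Apply the inverse shuffle to $(w_{i,n})_i$. We obtain a family $(u_{i,n})_i$ in $S_{t_n}$ with mean integral $z_n$ and

$$\limsup_n\sum_i\|u_{i,n}-u_i\|_1\le|I|\varepsilon.$$

As $\varepsilon$ is arbitrary, the distance from $(u_i)$ to the set of such families tends to $0$. ∎

LEMMA 3.3. *Assume* (d), *with $\mu$ atomless. Let $v_1,\dots,v_N\in S$, $N\ge2$, have mean integral $z$, and put $\rho=1-1/N$. If $(u_i)_i$ is balanced, so is $(\rho u_i+(1-\rho)v_j)_{i,j}$.*

PROOF. Choose a shuffle and $w_i\in S(z)$ with $\|\tilde u_i-w_i\|_1<\varepsilon$. By (d), there is $\delta>0$ such that $d(w_i,S(z'))<\varepsilon$ for all $i$ and all $z'\in R$ with $|z'-z|\le\delta$.

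Apply Lemma 1.2 to $\{v_1,\dots,v_N\}$ and $\delta/N$. On $\{l/N\le\tau<(l+1)/N\}$ put $\tilde v_j=v_{j+l}$, with indices modulo $N$. This shuffle satisfies $|\int\tilde v_j\,d\mu-z|\le\delta$. Hence

$$z_j'=\frac1{N-1}\sum_{l\ne j}\int\tilde v_l\,d\mu$$

belongs to $R$ and is within $\delta$ of $z$. Choose $y_{ij}\in S(z_j')$ with $\|y_{ij}-w_i\|_1<\varepsilon$.

The selection $\rho y_{ij}+(1-\rho)\tilde v_j$ has integral exactly $z$. It is within $2\varepsilon$ of $\rho\tilde u_i+(1-\rho)\tilde v_j$, and these last functions form a shuffle of the family in the statement. ∎

PROOF OF THEOREM 3.1. (a) $\Rightarrow$ (b). Suppose that $d(u_n,S_{t_n}(z_n))>\varepsilon>0$ along a subsequence. We use the Hahn–Banach theorem and the representation of $L_1(\Omega,Y)^*$ by weak\* measurable functions. They give weak\* measurable functions $u_n^*$ with values in the unit ball $B^*$ of $Y^*$ such that

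$$\int\langle u_n^*,v-u_n\rangle\,d\mu\ge\varepsilon\qquad(v\in S_{t_n}(z_n)). \tag{3.1}$$

We first replace $u_n^*$ by a function with values in a finite set independent of $n$. Let $(y_j)$ be dense in $Y$. Choose a finite $1/k$-net of $B^*$ for the seminorm $\max_{j\le k}|\ell(y_j)|$, and let $\pi_k\ell$ be the first point of the net within $1/k$ of $\ell$. The seminorms

$$q_k(y)=\sup_{\ell\in B^*}|(\ell-\pi_k\ell)(y)|$$

are bounded by $2|y|$ and tend to $0$ at each $y_j$. They therefore tend to $0$ uniformly on compact sets. By dominated convergence we can fix $k$ with

$$\int\max_{M(\omega)}q_k\,d\mu<\varepsilon/4.$$

Let $\ell_1,\dots,\ell_m$ be the distinct points of this net. The sets $B_{i,n}=\{\omega:\pi_ku_n^*(\omega)=\ell_i\}$ form a measurable partition. With $e_n=\int\operatorname{ex}(M_{t_n},M)\,d\mu\to0$, inequality (3.1) gives

$$\sum_{i=1}^m\ell_i\Big(\int_{B_{i,n}}(v-u_n)\,d\mu\Big)\ge\frac\varepsilon2-2e_n
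\qquad(v\in S_{t_n}(z_n)). \tag{3.2}$$

All the sets $\int_{B_{i,n}}M$ lie in the compact set $\int\operatorname{co}(M\cup\{0\})$. After extraction they converge in the Hausdorff metric to sets $K_i\in ck(Y)$, and $\int_{B_{i,n}}u_n\,d\mu\to a_i\in K_i$. We have $\sum_iK_i=R$ and $\sum_ia_i=z$.

Put $K_{i,n}=\int_{B_{i,n}}M_{t_n}$. Then $\sum_iK_{i,n}=R_{t_n}$, and $\operatorname{ex}(K_{i,n},K_i)\to0$ by (1.2). Proposition 2.1 supplies $a_{i,n}\in K_{i,n}$ tending to $a_i$, with sum $z_n$. Patching selections on the $B_{i,n}$ gives $v_n\in S_{t_n}(z_n)$ with $\int_{B_{i,n}}v_n\,d\mu=a_{i,n}$. For $v=v_n$ the left side of (3.2) tends to $0$, a contradiction.

(b) $\Rightarrow$ (c). The functional $I_f$ is Lipschitz on $L_1$. Applying (b) to constant sequences $u_n=u\in S(z)$ proves upper semicontinuity of $V_f$. For lower semicontinuity, let $(t_n,z_n)\to(t_0,z)$ and $v_n\in S_{t_n}(z_n)$. By (1.2) there are $u_n\in S$ with $\|u_n-v_n\|_1\to0$. Apply (b) to $(u_n)$ and the constant sequence $(t_0,z)$. It gives $d(v_n,S(z))\to0$, whence $\liminf I_f(v_n)\ge V_f(t_0,z)$.

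(c) $\Rightarrow$ (d). Take $f(\omega,y)=|y-u(\omega)|$.

(d) $\Rightarrow$ (a), for atomless $\mu$. Let $c_1,\dots,c_N\in R$, $N\ge2$, have mean $z$. Choose $v_j\in S(c_j)$ and let $\bar v\in S(z)$ be their mean. The one-element family $(\bar v)$ is balanced. Applying Lemma 3.3 a total of $k\ge2$ times gives a balanced family with $N^k$ members. Among them are

$$\rho^k\bar v+(1-\rho^k)v_j,\qquad 1\le j\le N.$$

Their integrals $c_j^k=\rho^kz+(1-\rho^k)c_j$ have mean $z$.

Let $(t_n,z_n)\to(t_0,z)$ in the graph and put $\eta=N^{1-k}$. Apply Lemma 3.2 and average the remaining members of the family. We obtain

$$z_n=\frac\eta N\sum_jc_{j,n}+(1-\eta)z_n',\qquad c_{j,n},z_n'\in R_{t_n},\quad c_{j,n}\to c_j^k.$$

Necessarily $z_n'\to z$, so the argument applies again to $(t_n,z_n')$. After $l$ applications, convexity gives

$$z_n=\frac{1-\theta}N\sum_jd_{j,n}+\theta z_n'',\qquad\theta=(1-\eta)^l,$$

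where $d_{j,n},z_n''\in R_{t_n}$, $d_{j,n}\to c_j^k$ and $z_n''\to z$. Thus $z_n$ is the mean of the points

$$(1-\theta)d_{j,n}+\theta z_n''\longrightarrow z+(1-\theta)(1-\rho^k)(c_j-z).$$

Choose first $k$ and then $l$ large. We see that the distance from $(c_j)$ to the set of $N$-tuples in $R_{t_n}$ with mean $z_n$ tends to $0$. Taking each $c_j$ equal to $a$ or $b$ proves stability for rational $\lambda$, and Lemma 1.1 concludes. ∎

COROLLARY 3.4. *Let $M:\Omega\to ck(Y)$ be integrable. If $R=\int M$ is stable, integration is uniformly open: for every $\varepsilon>0$ there is $\delta>0$ such that*

$$u\in S,\quad z\in R,\quad\Big|\int u\,d\mu-z\Big|\le\delta
\quad\Longrightarrow\quad d(u,S(z))<\varepsilon. \tag{3.3}$$

*Conversely, if $\mu$ is atomless and integration is open from $S$ onto $R$, then $R$ is stable.*

PROOF. Take $T$ to be a point. If (3.3) failed, compactness of $R$ would give sequences contradicting (b). The converse is (d) $\Rightarrow$ (a). ∎

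In finite dimension, a compact convex set is stable exactly when, for each $k$, the union of its faces of dimension at most $k$ is closed [16]. For an atomless measure and $Y=\mathbb R^3$, integration is therefore open exactly when the extreme points of $\int M$ form a closed set.

The converse fails for a single atom, where integration is a homeomorphism. Convexity of the values cannot be dropped either. Let $N$ consist of the two rim circles of a solid cylinder and the midpoint $c$ of one generator. Its integral over $[0,1]$ is the cylinder, which is stable. But the midpoints of the other generators are integrals only of selections with values on the rims. So integration on $L_1(N)$ is not open at the constant $c$.

**4. Continuous extremal selections.** Let $M:\Omega\to ck(Y)$ be integrable, with $S=L_1(M)$ and $R=\int M$. A selection is *extremal* if almost all its values are extreme points of $M(\omega)$. A *section* is a continuous map $s:R\to S$ with $\int s(z)\,d\mu=z$ for all $z$. It passes *through* $u_0$ if $s(\int u_0\,d\mu)=u_0$.

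THEOREM 4.1. *Suppose that $\mu$ is atomless and $R$ is stable. Then there is a section all of whose values are extremal, and it can be chosen through any prescribed extremal selection. In particular, integration maps the set of extremal selections openly onto $R$.*

The proof uses a Choquet function and the gluing of selections by a partition of unity, as in the theory of extreme continuous selections [20]. Gluing changes the integral slightly, and (3.3) allows us to restore it exactly. We fix an extremal $u_0$ with integral $z_0$. If no selection is prescribed, all references to $u_0$ are simply omitted.

By (3.3), the multifunction $z\mapsto S(z)$ is lower semicontinuous. Its values are closed and convex, so Michael's selection theorem [12] gives a section through every element of $S$. It also gives the following fact.

$(*)$ *For every $\eta>0$ there is $\delta>0$ with this property. If $\tilde s:R\to S$ is continuous, $\tilde s(z_0)=u_0$ and $|\int\tilde s(z)\,d\mu-z|\le\delta$ for all $z$, then some section through $u_0$ is uniformly within $\eta$ of $\tilde s$.*

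Indeed, apply Michael's theorem to the closure of $\{u\in S(z):\|u-\tilde s(z)\|_1<\eta\}$, replacing the value at $z_0$ by $\{u_0\}$.

Choose a sequence $(\ell_l)$ in $Y^*$, with $\ell_1=0$, that is dense for uniform convergence on compact sets. Define

$$\gamma_L(\omega,y)=\min_{l\le L}\max_{y'\in M(\omega)}\big(|y'-y|-\ell_l(y'-y)\big),\qquad\gamma=\inf_L\gamma_L.$$

The $\gamma_L$ form a decreasing sequence of Lipschitz integrands, and $0\le\gamma_L\le\operatorname{diam}M(\omega)$ on $M(\omega)$. For $y\in M(\omega)$ the minimax theorem gives

$$\gamma(\omega,y)=\max_\nu\int|y'-y|\,d\nu(y'), \tag{4.1}$$

where $\nu$ ranges over the probabilities on $M(\omega)$ with barycentre $y$. Hence $\gamma(\omega,y)=0$ exactly when $y$ is extreme [17].

If $l$ realizes the minimum in $\gamma_L(\omega,y)$, then

$$\gamma_L(\omega,y')\le\gamma_L(\omega,y)+|y'-y|+\ell_l(y'-y).$$

Every $\nu$ as in (4.1) therefore satisfies

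$$\int\gamma_L(\omega,y')\,d\nu(y')\le\gamma_L(\omega,y)+\gamma(\omega,y). \tag{4.2}$$

LEMMA 4.2. *Under the hypotheses of Theorem 4.1, let $u\in S(z)$. There is a measurable family of probabilities $\nu_\omega$, carried by the extreme points of $M(\omega)$, with barycentres $u(\omega)$. For every Lipschitz integrand $\varphi$ with values in $\mathbb R^k$, the vector*

$$\xi=\int_\Omega\int\varphi(\omega,y)\,d\nu_\omega(y)\,d\mu$$

*belongs to the closure of $I_\varphi(S(z))$.*

PROOF. Consider the pairs $(\omega,\nu)$, with $\nu$ a Borel probability on $Y$, such that

$$\nu(M(\omega))=1,\qquad\int\gamma(\omega,\cdot)\,d\nu=0,\qquad\int\ell_l\,d\nu=\ell_l(u(\omega))\quad(l\ge1).$$

They form a product measurable set. Almost all its $\omega$-slices are nonempty by Choquet's theorem [17]. The measurable selection theorem [5, III.22] gives $(\nu_\omega)$.

Let $W=\{(\int w\,d\mu,I_\varphi(w)):w\in S\}$. Patching two selections by means of Lemma 1.2 shows that $\overline W$ is convex. By (1.1), the infimum on $W$ of any continuous linear functional is at most its value at $(z,\xi)$. Hence $(z,\xi)\in\overline W$. Since $I_\varphi$ is Lipschitz, (3.3) lets us take the approximating selections in $S(z)$. ∎

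LEMMA 4.3. *Under the same hypotheses, let $s$ be a section through $u_0$. Suppose that for all $z\in R$,*

$$I_\gamma(s(z))<\varepsilon,\qquad I_{\gamma_{L_j}}(s(z))<c_j\quad(1\le j\le k),$$

*where $k\ge0$. There are an integer $L$ and a section $s'$ through $u_0$ such that, for all $z$, the selection $w=s'(z)$ satisfies*

$$\|w-s(z)\|_1<\varepsilon,\qquad I_{\gamma_{L_j}}(w)<c_j+\varepsilon\quad(j\le k),\qquad I_{\gamma_L}(w)<\varepsilon/2. \tag{4.3}$$

PROOF. Fix $\zeta\in R$ and take the measures of Lemma 4.2 for $u=s(\zeta)$. By dominated convergence, $\iint\gamma_L\,d\nu_\omega\,d\mu<\varepsilon/2$ for large $L$. Apply that lemma to

$$\varphi(\omega,y)=\big(|y-u(\omega)|,\gamma_{L_1}(\omega,y),\dots,\gamma_{L_k}(\omega,y),\gamma_L(\omega,y)\big).$$

In view of (4.1) and (4.2), some $w\in S(\zeta)$ satisfies (4.3) at $z=\zeta$. For $\zeta=z_0$ we take $w=u_0$. A section through $w$ satisfies (4.3), with a positive margin, on an open neighbourhood of $\zeta$. If $\zeta\ne z_0$, remove $z_0$ from this neighbourhood.

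By compactness we obtain an open cover $U_1,\dots,U_m$ of $R$, sections $s_1,\dots,s_m$ and one integer $L$ such that $s_i(z)$ satisfies (4.3) on $U_i$, with a common positive margin. Let $(\psi_i)$ be a subordinate partition of unity. Divide $[0,1)$ into consecutive half-open intervals $J_i(z)$ of lengths $\psi_i(z)$.

Let $g_i(z)$ be the function on $\Omega$ whose components are $s_i(z)$ and the $k+2$ integrands in (4.3), evaluated at $w=s_i(z)$. The functions $g_i(z)$, for $i\le m$ and $z\in R$, form a compact subset of $L_1(\Omega,Y\times\mathbb R^{k+2})$. Apply Lemma 1.2 to it with a number $\delta>0$, and put

$$\tilde s(z)=\sum_i\mathbf 1_{\{\tau\in J_i(z)\}}s_i(z).$$

This map takes values in $S$ and satisfies $\tilde s(z_0)=u_0$. It is continuous because $\tau$ has null level sets. Its integral differs from $z$ by at most $m\delta$. Each left side of (4.3) at $\tilde s(z)$ differs by at most $m\delta$ from the average, with weights $\psi_i(z)$, of its values at the $s_i(z)$.

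For small $\delta$, the map $\tilde s$ thus satisfies (4.3) with half the original margin. The Lipschitz constants of the functionals in (4.3) do not depend on $\delta$. Hence, for $\delta$ small enough, $(*)$ gives the required section. ∎

PROOF OF THEOREM 4.1. Take a section $s_0$ through $u_0$ and a number $\varepsilon_0>\int\operatorname{diam}M\,d\mu$. Put $\varepsilon_k=2^{-k}\varepsilon_0$. Lemma 4.3 gives, by induction, sections $s_k$ through $u_0$ and integers $L_k$ such that, for all $z$,

$$\|s_{k+1}(z)-s_k(z)\|_1<\varepsilon_k,\qquad
I_{\gamma_{L_j}}(s_k(z))<3\varepsilon_j-2\varepsilon_k\quad(1\le j\le k).$$

The case $j=k$ supplies the hypothesis $I_\gamma(s_k(z))<\varepsilon_k$ for the next step. The $s_k$ converge uniformly to a section $s$ through $u_0$. For every $j$,

$$I_\gamma(s(z))\le I_{\gamma_{L_j}}(s(z))\le3\varepsilon_j.$$

Hence $I_\gamma(s(z))=0$, and $s(z)$ is extremal. ∎

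The extreme points of the closed convex hull of a compact set belong to that set. We therefore obtain a statement for nonconvex values.

COROLLARY 4.4. *Let $\mu$ be atomless, and let $N$ be an integrably bounded measurable multifunction with nonempty compact values in $Y$. If $\int\overline{\operatorname{co}}\,N$ is stable, then $\int N=\int\overline{\operatorname{co}}\,N$, and integration has a continuous right inverse with values in $L_1(N)$.*

**5. Set-valued integral functionals on $L_p$, $1\le p<\infty$.** Let $E$ be finite dimensional. Let $\Gamma:\Omega\times E\to ck(Y)$ be jointly measurable and upper semicontinuous in $e$. Assume that, for some integrable $a$ and some $b\ge0$,

$$\max_{y\in\Gamma(\omega,e)}|y|\le a(\omega)+b|e|^p.$$

For $x\in L_p(\Omega,E)$ put $M_x(\omega)=\Gamma(\omega,x(\omega))$ and $I_\Gamma(x)=\int M_x$. Every convergent sequence in $L_p$ has a dominated subsequence converging almost everywhere. Hence (U) holds at every point of $T=L_p(\Omega,E)$.

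Recall that $v$ belongs to the Clarke tangent cone $T_c^\uparrow C$ if, for all $c_n\to c$ in $C$ and all $r_n\to0_+$, there are $v_n\to v$ with $c_n+r_nv_n\in C$. We write $N_c^\uparrow C$ for the polar cone.

Now let $Y$ be finite dimensional, and let $(K_t)$ be an upper semicontinuous family in $ck(Y)$. We say that it has *property* (P) if, for every $v\ne0$, the exit time

$$\theta_v(t,y)=\max\{s\ge0:y+sv\in K_t\}$$

is continuous on the graph. For a constant family this defines the *P-sets* of M. V. Balashov [1]. They include polytopes, strictly convex sets and compact convex sets of dimension at most two.

A family of nonempty compact polytopes $\{y:\ell_j(y)\le\beta_j(t),\ j\le k\}$, with continuous $\beta_j$, also has (P). Its exit time is the minimum of $(\beta_j(t)-\ell_j(y))/\ell_j(v)$ over the $j$ with $\ell_j(v)>0$.

THEOREM 5.1. (i) *Suppose that $I_\Gamma$ is stable at $(x,z)$, and let $u$ be any selection of $M_x$ with integral $z$. If $(h,v)\in L_p(\Omega,E)\times L_1(\Omega,Y)$ and*

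$$(h(\omega),v(\omega))\in T^\uparrow_{(x(\omega),u(\omega))}\operatorname{gph}\Gamma(\omega,\cdot)\quad\text{a.e.},$$

*then $(h,\int v\,d\mu)\in T^\uparrow_{(x,z)}\operatorname{gph}I_\Gamma$. If $Y$ is finite dimensional, every $(x^*,z^*)\in N^\uparrow_{(x,z)}\operatorname{gph}I_\Gamma$ satisfies*

$$(x^*(\omega),z^*)\in N^\uparrow_{(x(\omega),u(\omega))}\operatorname{gph}\Gamma(\omega,\cdot)\quad\text{a.e.}$$

(ii) *If $Y$ is finite dimensional and $\Gamma(\omega,\cdot)$ has* (P) *for almost every $\omega$, then $I_\Gamma$ has* (P) *and is stable at every point of its graph.*

For (ii) we put (P) into a form that can be integrated, using lexicographic faces as in [15]. Let $Y$ be finite dimensional. A convex cone $H$ is *total* if $H\cup(-H)=Y$. If $H\ne Y$, there is $\ell\ne0$ with

$$\{\ell>0\}\subset H\subset\{\ell\ge0\},$$

and $H\cap\ker\ell$ is total in $\ker\ell$. Thus the set

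$$K[H]=\{y\in K:y-K\subset H\}$$

is obtained from $K\in ck(Y)$ by successively maximizing finitely many linear functionals. Repeated use of (1.1) gives

$$\Big(\int M\Big)[H]=\int M[H]. \tag{5.1}$$

We write $H_n\to H$ when the indicator functions converge pointwise.

LEMMA 5.2. *Every sequence of total cones has a subsequence converging to a total cone. If a convex cone $D\ni0$ omits a vector $w$, then some total cone containing $D$ omits $w$.*

PROOF. Both assertions follow by induction on $\dim Y$.

For the first, we may assume $H_n\ne Y$ and that corresponding unit functionals $\ell_n$ converge to $\ell$. The indicators then converge outside $\ker\ell$. Apply the induction hypothesis to $H_n\cap\ker\ell$. A pointwise limit of total cones is total.

For the second, choose $\ell\ne0$ with $\ell\ge0$ on $D$ and $\ell(w)\le0$. If $\ell(w)<0$, take $\{\ell\ge0\}$. Otherwise take $\{\ell>0\}\cup H'$, where $H'$ is total in $\ker\ell$, contains $D\cap\ker\ell$ and omits $w$. ∎

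LEMMA 5.3. *An upper semicontinuous family $(K_t)$ has* (P) *if and only if $K_{t_n}[H_n]\to K_t[H]$ in the Hausdorff metric whenever $t_n\to t$ and $H_n\to H$.*

PROOF. Assume (P). Along any subsequence, suppose that $y_n\in K_{t_n}[H_n]$ converges to $y$; then $y\in K_t$. Let $y'\in K_t$ and $v=y'-y\ne0$. By (P), there are $s_n\to1$ with $y_n+s_nv\in K_{t_n}$. Hence $-v\in H_n$ for large $n$, so $-v\in H$. This proves $y\in K_t[H]$.

If also $y'\in K_t[H]$, then $v\in H$, so $v\in H_n$ for large $n$. Consequently $y_n+s_nv\in K_{t_n}[H_n]$, and these points tend to $y'$. The sets are uniformly bounded and every subsequence has a further subsequence of the kind considered. Hausdorff convergence follows.

Conversely, let $(t_n,y_n)\to(t,y)$ in the graph, with $\theta_v(t_n,y_n)\to s$. Put $w_n=y_n+\theta_v(t_n,y_n)v$. The cone generated by $w_n-K_{t_n}$ omits $-v$. By Lemma 5.2 there are total cones $H_n$ with $w_n\in K_{t_n}[H_n]$ and $-v\notin H_n$. After extraction, $H_n\to H$. Then $y+sv\in K_t[H]$ and $-v\notin H$, which means that $\theta_v(t,y)=s$. ∎

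PROOF OF THEOREM 5.1. (i) With Theorem 3.1 in hand, the argument is that of [10]. Let $r_n\to0_+$ and $(x_n,z_n)\to(x,z)$ in the graph. By Theorem 3.1 there are selections $u_n$ of $M_{x_n}$ with integral $z_n$ and $u_n\to u$. Define

$$\rho_n(\omega)=\inf\big\{|h'-h(\omega)|^p+|v'-v(\omega)|:
u_n(\omega)+r_nv'\in\Gamma(\omega,x_n(\omega)+r_nh')\big\}.$$

We have $0\le\rho_n\le|h|^p+|v|$. Pointwise tangency gives $\rho_n\to0$ almost everywhere along any subsequence on which $(x_n,u_n)$ converges almost everywhere. Hence $\int\rho_n\,d\mu\to0$. Measurable selection now gives $(h_n,v_n)\to(h,v)$ in $L_p\times L_1$ with

$$z_n+r_n\int v_n\,d\mu\in I_\Gamma(x_n+r_nh_n).$$

This proves tangency.

A normal $(x^*,z^*)$ therefore satisfies $\int(\langle x^*,h\rangle+\langle z^*,v\rangle)\,d\mu\le0$ for all such $(h,v)$. In finite dimension the tangent cones form a measurable multifunction [10, Proposition 2.2]. If the pointwise inclusion failed on a set of positive measure, we could select a bounded $(h,v)$, supported on a subset of finite positive measure, that makes this integral positive.

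(ii) Let $x_n\to x$ in $L_p$ and $H_n\to H$. By (5.1) and (1.2), the Hausdorff distance between $I_\Gamma(x_n)[H_n]$ and $I_\Gamma(x)[H]$ is at most the integral of the Hausdorff distance between $M_{x_n}(\omega)[H_n]$ and $M_x(\omega)[H]$. This integral tends to $0$ by Lemma 5.3 and dominated convergence along subsequences. Lemma 5.3 then shows that $I_\Gamma$ has (P).

Finally, let $z=\lambda y+(1-\lambda)y'$ with $y\ne y'$ in $I_\Gamma(x)$, and let $(x_n,z_n)\to(x,z)$ in the graph. Continuity of the exit times in the directions $\pm(y-y')$ gives $s_n\to1$ such that $z_n+s_n(y-z)$ and $z_n+s_n(y'-z)$ belong to $I_\Gamma(x_n)$. This is stability. ∎

COROLLARY 5.4. *Let $Y$ be finite dimensional and let $M$ be integrable, with almost all values P-sets. Then $\int M$ is a P-set and integration is uniformly open on $L_1(M)$. If $\mu$ is atomless, a section with extremal values passes through every extremal selection.*

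*In particular, let $\nu$ be an atomless measure with values in $\mathbb R^d$. Give the measurable partitions into $k$ sets the distance $\sum_j|\nu|(B_j\triangle B_j')$. Then*

$$(B_1,\dots,B_k)\longmapsto(\nu(B_1),\dots,\nu(B_k))$$

*is open onto its range and has a continuous right inverse through every partition.*

PROOF. Take $E=\{0\}$ in Theorem 5.1(ii), and apply Corollary 3.4 and Theorem 4.1. For the last assertion let $\mu=|\nu|$ and $g=d\nu/d\mu$. Let $M(\omega)\subset(\mathbb R^d)^k$ be the simplex with vertices $(0,\dots,g(\omega),\dots,0)$. Its extremal selections are exactly the partitions. ∎

For $k=2$ this recovers the theorems of Samet [18, 19]. We end with three examples on the role of the hypotheses.

EXAMPLE 5.5. *The P-sets cannot be replaced by a larger class.* Suppose that $K\in ck(Y)$ is not a P-set. Exit times are upper semicontinuous, so one of them fails to be lower semicontinuous. Passing to exit points and rescaling $v$, we find $y_n\to y$ in $K$ with $\theta_v(y_n)=0$ and $y+v\in K$.

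Let $M=K$ on $[0,1)$ and $M=[0,v]$ on $[1,2]$. Every selection with integral $y_n+v$ equals $v$ almost everywhere on $[1,2]$. But $y+v$ is the integral of a selection vanishing there. Hence integration is not open.

The same argument applies in the Hilbert space of square summable sequences to $K=\prod_i[0,2^{-i}]$, with $v=(2^{-i})_i$ and $y_n=2^{-n}e_n$. Since $K$ is itself an integral of segments, Corollary 5.4 fails in infinite dimension even for segments.

EXAMPLE 5.6. *Without stability there may be no section.* This example is of the type used for Minkowski sums in [2]. In the preceding construction take $v=(0,0,2)$ and

$$K=\operatorname{co}\big(\{(s,s^2,1):0\le s\le1\}\cup\{(s,s^2,-1):-1\le s\le0\}\big).$$

For $0<|s|\le1$, only one point of $K$ lies above $(s,s^2)$. A selection with integral $(s,s^2,1)$ must therefore equal $0$ on $[1,2]$ if $s>0$, and $v$ if $s<0$. No right inverse is continuous at $(0,0,1)$.

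EXAMPLE 5.7. *Without stability the tangent inclusion may fail.* Let $\Omega=[0,1]$, $E=\mathbb R$, $Y=\mathbb R^2$ and

$$\Gamma(\omega,e)=\{(s,se):|s|\le1\}.$$

Take $x=0$, $u=0$ and $z=0$. Near the origin the graph of $\Gamma(\omega,\cdot)$ is a smooth surface containing the $e$-axis. Thus every pair $(h,0)$ is pointwise Clarke tangent.

Let $\chi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. The selection $(\chi,1/n)$ shows that $(0,1/n)\in I_\Gamma(\chi/n)$. If $(-\chi,0)$ were tangent to $\operatorname{gph}I_\Gamma$ at the origin, there would be $h_n\to-\chi$ and $w_n\to0$ with

$$(0,1/n)+w_n/n\in I_\Gamma\big((\chi+h_n)/n\big).$$

The second coordinate of every point on the right is at most $\|\chi+h_n\|_1/n=o(1/n)$. This is impossible.
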